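\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\bR}{\mathbb{R}}
\newcommand{\bZ}{\mathbb{Z}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\MM}{\mathcal{M}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\Top}{top}

\title{Fully Supported Mixed-Integer Programs and\\ a Helly Theorem with Bounded Denominators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study mixed-integer convex programs whose constraints are sampled and exchanged by a network of processors. With $d_Z$ integer and $d_R$ continuous variables, a basis can contain $(d_R+1)2^{d_Z}-1$ constraints, and this number replaces the dimension in non-degeneracy assumptions and scenario bounds. We ask how many support constraints all the subproblems of an arbitrarily large family can have at once. The answer is exactly
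\[
s=(d_Z+1)d_R+\tfrac12\, d_Z(d_Z+1).
\]
The upper bound comes from a Helly-type theorem: if every $s+1$ of finitely many convex sets share a mixed-integer point, then all of them share a point whose first $d_Z$ coordinates have a bounded denominator. The number $s+1$ is best possible. It follows that every optimal solution is determined by $s$ constraints and its residue modulo a constant, and that $N$ constraints generate $\Theta(N^s)$ candidate solutions in the worst case. We also prove that the beta law behind the usual mixed-integer scenario bound can be approached if and only if $d_Z\le1$ or the domain is $\bZ^2$.
\end{abstract}

\section{Introduction}\label{sec:intro}

Many methods for distributed and robust optimization rely on the fact that a few constraints determine the solution. In the constraints consensus algorithm of \cite{NB}, processors exchange only these constraints. In the scenario approach \cite{CC}, their number controls the probability that the solution violates a new sample. For convex programs in $\bR^d$ this number is at most $d$. It is shown in \cite{CG} that the resulting beta bound on the violation probability is an equality for \emph{fully supported} problems, in which every sample of size at least $d$ has exactly $d$ support constraints.

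For programs over $S=\bZ^{d_Z}\times\bR^{d_R}$, a basis has at most $h-1$ constraints, where $h=(d_R+1)2^{d_Z}$ is the Helly number of $S$ \cite{Doignon,Hoffman,AW}. Scenario bounds with $h-1$ in place of $d$ are derived in \cite{CLF,DLOR}. Chamanbaz, Notarstefano, Sasso and Bouffanais \cite{CNSB} use the same replacement in a randomized constraints consensus algorithm. There, $h-1$ bounds the length of a message, fixes the sample size at which nodes stop sampling, and appears in a non-degeneracy assumption imposed on every subproblem with at least $h-1$ constraints. The bounds in \cite{LA,MSL} avoid the Helly number but depend on the number of integer assignments, and those in \cite{LL} require a finite VC dimension. Sharp bounds in terms of the observed size of a basis are given in \cite{Cal}.

On the geometric side, B\'ar\'any and Matou\v{s}ek \cite{BM} proved that $(d+1)$-tuples suffice for a fractional Helly theorem in $\bZ^d$, whose conclusion concerns only a fraction of the sets. Versions of Doignon's theorem that count lattice points are studied in \cite{ABDL}, and their Helly numbers remain exponential.

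A single basis of size $h-1$ is easy to exhibit. We have not found in the literature the question raised by the assumption in \cite{CNSB}: can \emph{all} the subproblems of a large family have $h-1$ support constraints, and if not, how many can they have? Our main result is that the largest possible number is
\begin{equation}\label{eq:s}
s=s(d_Z,d_R)=d_R+(d_R+1)+\dots+(d_R+d_Z).
\end{equation}
To prove it, we determine the Helly number that is obtained when the conclusion allows a bounded denominator. It equals $s+1$; for $\bZ^d$ this is $\binom{d+1}{2}+1$, compared with Doignon's $2^d$. We then deduce the exact growth exponent of the number of candidate solutions, and the list of domains on which the beta law with parameter $h-1$ can be approached.

Several ingredients have earlier sources. Induction over flat lattice directions is the method of Lenstra \cite{Lenstra}. Residues of an unknown integer solution are used as advice in \cite{DER}, and compression with side information goes back to \cite{LW}. Our extremal example uses rapidly separated scales, as does the stretched grid of \cite{BMN}. The step that gives the exact value \eqref{eq:s} is a way of pairing points across a lattice hyperplane so that the induction can continue with their non-integral crossing points.

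Section~\ref{sec:setup} collects the tools and states the question. Section~\ref{sec:main} contains the results, and Section~\ref{sec:examples} illustrates them. The two longer proofs are in the appendices.

\section{Preliminaries \& Problem Set-Up}\label{sec:setup}

\subsection{Preliminaries}

Let $S=\bZ^{d_Z}\times\bR^{d_R}$, $d=d_Z+d_R\ge1$ and $h=(d_R+1)2^{d_Z}$. For $t>0$ we write $S_t=t\bZ^{d_Z}\times\bR^{d_R}$. We also write $[N]=\{1,\dots,N\}$ and
\[
B_{M,k}(\varepsilon)=\sum_{\ell=0}^{k-1}\binom M\ell\varepsilon^\ell(1-\varepsilon)^{M-\ell}.
\]
For $1\le k\le M$, this is the probability that a $\mathrm{Beta}(k,M-k+1)$ variable exceeds $\varepsilon$. We use three known results.

\begin{theorem}[Mixed-integer Helly theorem \cite{Hoffman,AW}]\label{thm:helly}
If every $h$ or fewer members of a finite family of convex sets in $\bR^d$ have a common point in $S$, then so does the whole family.
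\end{theorem}

\begin{theorem}[Khinchine's flatness theorem, see \cite{KL}]\label{thm:flat}
For each $m\ge1$ there is a constant $\omega_m$ with the following property. If a nonempty compact convex set $C\subset\bR^m$ contains no integer point, then $\max_{z\in C}a^Tz-\min_{z\in C}a^Tz\le\omega_m$ for some nonzero $a\in\bZ^m$.
\end{theorem}

The case of a set with empty interior follows by applying the usual statement to a small neighborhood.

\begin{theorem}[{\cite[Theorem 1 and Section 2.5]{Cal}}]\label{thm:cal}
Suppose that, for every finite list of constraints, a decision is chosen as the first feasible element of a fixed totally ordered set. Draw $M$ i.i.d.\ constraints, and let $0\le k<M$ and $\varepsilon\in(0,1)$. The probability that the decision is reproduced by at most $k$ of the constraints and has violation probability greater than $\varepsilon$ is at most $B_{M,k+1}(\varepsilon)$.
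\end{theorem}

\subsection{Problem Set-Up}

Let $X\subset\bR^d$ be a compact convex domain and $c\in\bR^d$ a cost vector, both known to all nodes. Let $\FF_1,\dots,\FF_N$ be closed convex sets, for instance the constraints sampled so far in the network. For $I\subseteq[N]$, consider the subproblem
\begin{equation}\label{eq:sub}
\min\ c^Tx\quad\text{subject to}\quad x\in X\cap\bigcap_{i\in I}\FF_i,\quad x\in S.
\end{equation}
We assume that the subproblem with $I=[N]$ is feasible. We order $\bR^d$ by cost, break ties lexicographically, and denote this order by $\prec$. Each set $\{x:x\prec y\}$ is convex.

The $\prec$-least feasible point of \eqref{eq:sub} is denoted by $x(I)$ and called a \emph{candidate solution}. If $I\subseteq I'$, then $x(I)\preceq x(I')$, with equality exactly when $x(I)$ satisfies all the constraints in $I'$. In particular,
\begin{equation}\label{eq:union}
x(I)=x(I')\quad\Longrightarrow\quad x(I\cup I')=x(I)
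\end{equation}
for any $I,I'$. A \emph{basis} of $I$ is a minimal $A\subseteq I$ with $x(A)=x(I)$. It has at most $h-1$ elements by Theorem~\ref{thm:helly}. An index $i\in I$ is a \emph{support constraint} of $I$ if $x(I\setminus\{i\})\ne x(I)$.

\begin{definition}[Full support]\label{def:full}
Let $1\le k\le N$. The family $\FF_1,\dots,\FF_N$ is \emph{fully supported of order $k$} if every $I\subseteq[N]$ with $|I|\ge k$ has exactly $k$ support constraints.
\end{definition}

We want to find the orders $k$ for which such families exist with $N$ arbitrarily large. The domain $X$ and the cost $c$ may depend on $N$.

\begin{remark}[Non-degeneracy]
Assumption 2.6 of \cite{CNSB} asks that each subproblem with at least $h-1$ constraints have a unique minimizer, at which only $h-1$ constraints meet. The constraints that determine an integer solution need not be active at it. We therefore count support constraints, and take Definition~\ref{def:full} with $k=h-1$ as the precise form of the requirement that there be exactly $h-1$ of them. The proofs in \cite{CNSB} invoke the assumption only for uniqueness, so our results do not affect them.
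\end{remark}

\section{Residues and Full Support}\label{sec:main}

Expanding $2^{d_Z}$ by the binomial theorem gives
\begin{equation}\label{eq:gap}
h-1-s=d_R\sum_{j\ge2}\binom{d_Z}{j}+\sum_{j\ge3}\binom{d_Z}{j}.
\end{equation}
Hence $s\le h-1$, with equality if and only if $d_Z\le1$ or $S=\bZ^2$.

\subsection{The Largest Order of Full Support}

We begin with the geometric result.

\begin{theorem}[Helly theorem with bounded denominators]\label{thm:denom}
There is a positive integer $\kappa$, depending only on $d_Z$ and $d_R$, with the following property. If every $s+1$ or fewer members of a finite family of convex sets in $\bR^d$ have a common point in $S$, then the whole family has a common point in $S_{1/\kappa}$.
\end{theorem}

We prove this in Appendix~\ref{app:denom}. By rescaling the first $d_Z$ coordinates, the pair $(S,S_{1/\kappa})$ can be replaced by $(S_\kappa,S)$.

The matching construction is proved in Appendix~\ref{app:ladder}. Let $\Top_k(I)$ be the set of the $k$ largest elements of $I$, or $I$ itself if $|I|<k$.

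\begin{proposition}\label{prop:top}
For every $1\le k\le s$ and every $N$, there are polytopes $X,\FF_1,\dots,\FF_N$ and a vector $c$ such that each subproblem \eqref{eq:sub} has a unique minimizer, and
\[
x(I)=x(I')\iff\Top_k(I)=\Top_k(I').
\]
\end{proposition}

Together, these two results answer the question.

\begin{theorem}\label{thm:main}
Let $s$ be given by \eqref{eq:s} and $\kappa$ by Theorem~\ref{thm:denom}.
\begin{enumerate}
\item\label{it:compress} For every $I$ there is $A\subseteq I$ with $|A|\le s$ such that $x(I)$ is the $\prec$-least point of
\[
X\cap\bigcap_{i\in A}\FF_i\cap\big(x(I)+S_\kappa\big).
\]
Thus $x(I)$ is determined by at most $s$ constraints and the residues of its integer coordinates modulo $\kappa$.
\item\label{it:count} A family of $N$ constraints has at most $\kappa^{d_Z}\sum_{j\le s}\binom Nj$ distinct candidate solutions. Some family has $\sum_{j\le s}\binom Nj$.
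\item\label{it:full} Arbitrarily large fully supported families of order $k$ exist if and only if $k\le s$. For $k=h-1$, they exist if and only if $d_Z\le1$ or $S=\bZ^2$.
\item\label{it:sharp} Theorem~\ref{thm:denom} is false with $s$ in place of $s+1$, whatever the value of $\kappa$.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Statement~\ref{it:compress}.} Put $x^*=x(I)$. The convex sets $\FF_i-x^*$, $i\in I$, and $\{x\in X:x\prec x^*\}-x^*$ have no common point in $S$. By Theorem~\ref{thm:denom}, some $s+1$ or fewer of them have no common point in $S_\kappa$. The last set is among these, because all the others contain the origin. Let $A$ index the remaining ones.

\emph{Statement~\ref{it:count}.} For the upper bound, count the choices of $A$ and of the residues. For the example, take $k=s$ in Proposition~\ref{prop:top}.

\emph{Statement~\ref{it:full}.} For $k\le s$, use Proposition~\ref{prop:top}. Conversely, consider a fully supported family of order $k$, and suppose that distinct $k$-element sets $A,A'$ have the same solution. By \eqref{eq:union}, so does $A\cup A'$. Every support constraint of $A\cup A'$ then belongs to $A\cap A'$, which has fewer than $k$ elements, a contradiction. There are therefore at least $\binom Nk$ candidate solutions. For $k>s$ and large $N$, this contradicts Statement~\ref{it:count}. The last assertion follows from \eqref{eq:gap}.

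\emph{Statement~\ref{it:sharp}.} Otherwise the first two arguments would bound the number of candidate solutions by $O(N^{s-1})$, contrary to the example in Statement~\ref{it:count}.
\end{proof}

Statements~\ref{it:compress} and~\ref{it:count} say that a node can identify its candidate solution by sending $s$ constraints and a number of bits that depends only on the dimensions. They also show that $s-1$ constraints and a bounded number of bits do not suffice.

Statement~\ref{it:count} applies to the final, deterministic phase of the algorithm in \cite[Proposition 3.6]{CNSB}, in which the network holds a fixed set of $N$ constraints. The candidate solution of a node only moves upward in the order $\prec$, so it changes $O(N^s)$ times. Counting bases gives $O(N^{h-1})$.

\subsection{Probabilistic Guarantees}

Now let $\FF_i=\FF(q^{(i)})$, where $q^{(1)},q^{(2)},\dots$ are i.i.d.\ samples of an uncertain parameter $q$ and each $\FF(q)$ is closed and convex. An \emph{instance} consists of $X$, $c$, $\FF(\cdot)$ and the law of $q$. We assume that all finite subproblems are feasible and that the events considered are measurable. Put
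\[
x_M=x([M]),\qquad V_M=\bP\{q:x_M\notin\FF(q)\}.
\]
The sample size in \cite[Eq.~(4)]{CNSB} is the least $M$ with $B_{M,h-1}(\varepsilon)\le\delta$.

\begin{theorem}\label{thm:prob}
The violation probability $V_M$ has the following properties.
\begin{enumerate}
\item\label{it:up} For every instance, every $M>s$ and every $\varepsilon\in(0,1)$,
\[
\bP^M\{V_M>\varepsilon\}\le\kappa^{d_Z}B_{M,s+1}(\varepsilon).
\]
\item\label{it:low} There is a sequence of instances along which $\bP^M\{V_M>\varepsilon\}\to B_{M,s}(\varepsilon)$ for all $M\ge s$ and $\varepsilon\in(0,1)$.
\item\label{it:beta} Fix $M\ge h-1$. A sequence of instances along which $\bP^M\{V_M>\varepsilon\}\to B_{M,h-1}(\varepsilon)$ for all $\varepsilon\in(0,1)$ exists if and only if $d_Z\le1$ or $S=\bZ^2$.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Statement~\ref{it:up}.} For each of the $\kappa^{d_Z}$ cosets of $S_\kappa$ in $S$, consider the rule that returns the least feasible point of that coset. If there is none, let it return an artificial greatest element that satisfies all constraints. The rule for the coset of $x_M$ returns $x_M$, and by Theorem~\ref{thm:main} at most $s$ samples reproduce this decision. Apply Theorem~\ref{thm:cal} to each rule and add the bounds.

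\emph{Statement~\ref{it:low}.} Take the family of Proposition~\ref{prop:top} with $k=s$, and sample its members uniformly. As $N\to\infty$, the $M$ sampled indices are distinct with probability tending to one. Let $t$ be the $s$th largest. A constraint is violated exactly when adding it changes the $s$ largest indices, so $V_M=(N-t-s+1)/N$. This converges in law to the $s$th smallest of $M$ independent uniform variables on $[0,1]$, whose law is $\mathrm{Beta}(s,M-s+1)$.

\emph{Statement~\ref{it:beta}.} Sufficiency follows from Statement~\ref{it:low} and \eqref{eq:gap}. For necessity, put $k=h-1$. We use the moment identity of \cite{CG} in the reverse direction. For fixed $T>M$, convergence in law gives
\begin{equation}\label{eq:moment}
\bP^T\{x_T=x_M\}=\mathbb{E}(1-V_M)^{T-M}\longrightarrow\binom Mk\Big/\binom Tk .
\end{equation}
By symmetry, the left side is the expected fraction of the $M$-element subsets of $[T]$ that have solution $x_T$. Some $k$-element subset has this solution, and its supersets alone give the fraction on the right of \eqref{eq:moment}. A second such $k$-element subset would add at least $1/\binom TM$, since $T>M$. Hence, with probability tending to one, exactly one $k$-element subset of $[T]$ has solution $x_T$.

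Fix $N>M$. By a union bound, some instance has a sample of size $N$ in which every $I\subseteq[N]$ with $|I|>M$ contains exactly one $k$-element subset with solution $x(I)$. By \eqref{eq:union}, all the $(M+1)$-element sets with a given solution contain the same such subset. The number of candidate solutions is thus at least
\[
\binom N{M+1}\Big/\binom{N-k}{M+1-k}=\binom Nk\Big/\binom{M+1}k .
\]
As $N$ is arbitrary, Theorem~\ref{thm:main} gives $k\le s$. Now use \eqref{eq:gap}.
\end{proof}

For fixed dimensions and fixed $\varepsilon$, let $M^*(\delta)$ be the least sample size that guarantees $\bP^M\{V_M>\varepsilon\}\le\delta$ for every instance. With $L=\ln(1/\delta)\to\infty$, the first two statements give
\[
L+(s-1)\ln L-O(1)\ \le\ M^*(\delta)\ln\frac1{1-\varepsilon}\ \le\ L+s\ln L+O(1).
\]
For the sample size based on the Helly number, the coefficient of $\ln L$ is $h-2$.

\begin{remark}[Private samples]
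Suppose that node $i$ independently draws $M_i>s$ samples of its own constraint, with $\kappa^{d_Z}B_{M_i,s+1}(\varepsilon_i)\le\delta_i$. Condition on the samples of the other nodes and absorb their constraints into $X$. Statement~\ref{it:up} then applies to node $i$. By a union bound, with confidence $1-\sum_i\delta_i$, the common solution has violation probability at most $\sum_i\varepsilon_i$. This is the guarantee of \cite[Lemma 3.5]{CNSB}.
\end{remark}

\begin{remark}[Scope]
When $s=h-1$ one can take $\kappa=1$. Otherwise our proof obtains $\kappa$ by compactness and gives no numerical value. Statement~\ref{it:up} therefore describes a rate and does not yet provide a usable sample size.

The polytopes in Proposition~\ref{prop:top} may have a number of facets that grows with $N$. This is unavoidable for $k>d$. Indeed, a candidate solution is determined by the set of constraints it satisfies, and $O(N)$ hyperplanes divide $\bR^d$ into $O(N^d)$ faces.
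\end{remark}

\section{Numerical Examples}\label{sec:examples}

Table~\ref{tab:values} compares the two numbers. The column $(2,3)$ corresponds to the mixed-integer experiments in \cite{CNSB}.

\begin{table}[ht]
\centering
\caption{Largest size of a basis, $h-1$, and largest order of full support, $s$.}\label{tab:values}
\medskip
\begin{tabular}{c|ccccccc}
\toprule
$(d_Z,d_R)$&$(1,3)$&$(2,0)$&$(2,1)$&$(3,0)$&$(2,3)$&$(5,5)$&$(10,10)$\\
\midrule
$h-1$&7&3&7&7&15&191&11263\\
$s$&7&3&6&6&12&45&165\\
\bottomrule
\end{tabular}
\end{table}

To see the effect of residues, take $S=\bZ^d$ and $X=[0,1]^d$. Cut off each vertex except the $\prec$-greatest by its own half-space, keeping all the other vertices. The basis has $2^d-1$ constraints. However, the residues modulo $2$ identify the solution without any constraint.

Denominators cannot reduce the Helly number to its continuous value $d+1$. Consider the four triangles spanned by three of the points $(0,0)$, $(1,0)$, $(K,1)$, $(0,1)$, where $K$ is a positive integer. Any three of the triangles share an integer point. The only point in all four is $\big(\tfrac K{K+1},\tfrac1{K+1}\big)$, whose denominator is unbounded. This is Statement~\ref{it:sharp} of Theorem~\ref{thm:main} for $S=\bZ^2$.

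\section{Conclusions}

We determined the largest order of full support for mixed-integer convex programs. It is quadratic in the number of variables, and it equals the largest size of a basis only when $d_Z\le1$ or $S=\bZ^2$. The same number is the growth exponent of the set of candidate solutions, and is one less than the Helly number with bounded denominators. Two quantitative problems remain open: to find the smallest admissible $\kappa$, and to close the gap of one binomial term between the first two statements of Theorem~\ref{thm:prob}.

\appendix

\section{Proof of Theorem~\ref{thm:denom}}\label{app:denom}

The \emph{core} of a list $x_1,\dots,x_k\in\bR^d$, with repetitions allowed, is
\[
C=\bigcap_{j=1}^k\conv\{x_i:i\ne j\}.
\]
A \emph{dependence} is a vector $\alpha\in\bR^k$ with $\sum_i\alpha_i=0$ and $\sum_i\alpha_ix_i=0$. We write $\|\cdot\|$ for the $\ell_1$ norm and $\alpha_i^+=\max(\alpha_i,0)$. For a nonzero dependence, the Radon point
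\begin{equation}\label{eq:radon}
\frac1{\|\alpha\|}\sum_i|\alpha_i|x_i
\end{equation}
lies in both $\conv\{x_i:\alpha_i>0\}$ and $\conv\{x_i:\alpha_i<0\}$. It therefore lies in $C$.

\begin{lemma}\label{lem:core}
There is a positive integer $p$, depending only on $d_Z$ and $d_R$, such that the core of any $s+2$ points of $S$ meets $S_{1/p}$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:denom} from Lemma~\ref{lem:core}]
We show by induction on $t\ge0$ that every $s+1+t$ or fewer of the sets meet in $S_{p^{-t}}$. The case $t=0$ is the hypothesis. Given $s+2+t$ sets, choose for each $j\in[s+2]$ a point $x_j\in S_{p^{-t}}$ that lies in all of them except possibly the $j$th. The core of these points lies in all $s+2+t$ sets. By the rescaled lemma, it meets $S_{p^{-t-1}}$. This completes the induction. Now take $t=h-1-s$ and $\kappa=p^t$, and apply Theorem~\ref{thm:helly} to $S_{1/\kappa}$.
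\end{proof}

To prove the lemma we pass to a hyperplane that has at most $d$ of the points on each side. Discarding both sides could lose $2d$ points. We instead replace suitable pairs from opposite sides by the points where their segments cross the hyperplane, and lose at most $d$. The crossing points need not lie in $S$, so the induction needs a more general statement.

\begin{definition}
An \emph{obstruction of size $k$} for $S$ consists of a set $G\subseteq[k]$, a constant $\gamma>0$, positive integers $p_\nu\to\infty$, and lists $x_1^\nu,\dots,x_k^\nu\in\bR^d$ such that, for every $\nu$:
\begin{enumerate}
\item[(a)] $x_i^\nu\in S$ for all $i\in G$;
\item[(b)] every dependence $\alpha$ of the list satisfies $\sum_{i\in G}\alpha_i^+\ge\gamma\|\alpha\|$;
\item[(c)] the core of the list does not meet $S_{1/p_\nu}$.
\end{enumerate}
\end{definition}

If Lemma~\ref{lem:core} failed for every $p$, we would have an obstruction of size $s+2$ with $G=[s+2]$ and $\gamma=1/2$. It is thus enough to prove the following, in which we also allow $d=0$.

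\begin{lemma}
Every obstruction for $S$ has size $k\le s(d_Z,d_R)+1$.
\end{lemma}

\begin{proof}
We use induction on $d_Z$. If $d_Z=0$, then (c) says that the core is empty. By \eqref{eq:radon} there is no nonzero dependence, so $k\le d_R+1$.

Let $d_Z\ge1$. Since $s+1\ge d+(d-1)+1=2d$, we may assume $k\ge2d+1$. In particular $k\ge d+2$, so the cores are nonempty. We pass to subsequences freely, and usually omit the superscript $\nu$.

\medskip\noindent\emph{Step 1: a flat direction.}
By (c) and Theorem~\ref{thm:flat}, the projection of the core onto the first $d_Z$ coordinates has width at most $\omega_{d_Z}/p_\nu$ along a nonzero integer vector. We may take this vector to be primitive, and hence the first row of a unimodular matrix. Unimodular changes and integer translations of these coordinates preserve (a)--(c). We may therefore assume that the first coordinate of every point of the core is within $\eta_\nu\to0$ of a constant $\theta\in[0,1)$.

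Let $w_i$ be the first coordinate of $x_i$ minus $\theta$. We may assume that the sets
\[
I_+=\{i:w_i>0\},\qquad I_-=\{i:w_i<0\},\qquad I_0=\{i:w_i=0\}
\]
do not depend on $\nu$. Put $J=I_+\cup I_-$. By (a), there is a constant $\mu>0$ such that
\begin{equation}\label{eq:far}
|w_i|\ge\mu\qquad\text{for all }i\in G\cap J.
\end{equation}
By \eqref{eq:radon}, every dependence satisfies
\begin{equation}\label{eq:thin}
\sum_iw_i\alpha_i=0,\qquad\Big|\sum_iw_i|\alpha_i|\Big|\le\eta_\nu\|\alpha\|.
\end{equation}

\medskip\noindent\emph{Step 2: each side has at most $d$ points.}
Suppose $|I_+|\ge d+1$. Take $d+1$ indices of $I_+$ and any further index $j$. These support a nonzero dependence $\alpha$, and we choose its sign so that $\alpha_j\le0$. Then $\alpha^+$ is supported on $I_+$. By (b) and \eqref{eq:far},
\[
\sum_iw_i|\alpha_i|=2\sum_iw_i\alpha_i^+\ge2\mu\gamma\|\alpha\|.
\]
This contradicts \eqref{eq:thin} for large $\nu$. Hence $|I_+|\le d$, and likewise $|I_-|\le d$. In particular, $I_0\ne\emptyset$.

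\medskip\noindent\emph{Step 3: a space of limits.}
For a dependence $\alpha$, put $\beta(\alpha)=(w_i\alpha_i)_{i\in J}$. Let $E\subseteq\bR^J$ be the set of all limits $\lim_\nu\beta(\alpha^\nu)$, where $\alpha^\nu$ is a dependence of the $\nu$th list and $\sup_\nu\|\alpha^\nu\|<\infty$. This is a linear subspace, and passing to a subsequence can only enlarge it. Choose a subsequence for which its dimension is maximal. Then such limits along any further subsequence also belong to $E$. By \eqref{eq:thin}, every $\beta\in E$ satisfies
\begin{equation}\label{eq:balance}
\sum_{i\in J}\beta_i=0,\qquad\sum_{i\in I_+}|\beta_i|=\sum_{i\in I_-}|\beta_i|.
\end{equation}

Call $i\in J$ \emph{null} if the coordinate $\beta_i$ vanishes identically on $E$. Divide the other indices of $J$ into classes, placing two in the same class when their coordinates are proportional as linear functions on $E$.

Every class meets both $I_+$ and $I_-$. To see this, choose a point of $E$ at which the coordinates of the given class vanish and those of the other classes do not. Such a point exists because a real vector space is not a finite union of proper subspaces. Near this point, the terms of the second identity in \eqref{eq:balance} that come from other classes are linear. If the given class lay on one side, it would contribute a nonzero multiple of some $|\beta_i|$, which is not differentiable there. This is impossible.

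Let $\ell$ be the number of classes, and choose $a_t\in I_+$ and $b_t\in I_-$ in the $t$th class. A vector of $E$ is determined by its coordinates $\beta_{a_1},\dots,\beta_{a_\ell}$, so
\begin{equation}\label{eq:dimE}
\dim E\le\ell\le d.
\end{equation}

\medskip\noindent\emph{Step 4: if $|I_+|=|I_-|=d$, some index is null.}
Suppose that no index is null. By the definition of $E$, we then have $\liminf_\nu|w_i|>0$ for all $i\in J$.

Fix $j\in I_0$. The dependences supported on the $2d+1$ indices of $J\cup\{j\}$ form a space of dimension at least $d$. On this space, $\alpha_i=\beta_i/w_i$ for $i\in J$ and $\alpha_j=-\sum_{i\in J}\alpha_i$. So the map $\alpha\mapsto\beta(\alpha)$ is injective there, and its inverse is bounded uniformly in $\nu$. Choose a $d$-dimensional subspace $E^\nu$ of its image. Along a subsequence, orthonormal bases of the $E^\nu$ converge, and their limits lie in $E$. By \eqref{eq:dimE}, these limits span $E$, and $\dim E=\ell=d$.

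The classes are therefore the pairs $\{a_t,b_t\}$, and the $\beta_{a_t}$ are free coordinates on $E$. The first identity in \eqref{eq:balance} forces $\beta_{b_t}=-\beta_{a_t}$. Thus the vector equal to $1$ on $I_+$ and $-1$ on $I_-$ lies in $E$, and is a limit of vectors in $E^\nu$.

For large $\nu$ we obtain a dependence supported on $J\cup\{j\}$, with $\alpha_i>0$ for all $i\in J$ and $\alpha_j<0$. Its Radon point is $x_j$, so $x_j$ lies in the core. Condition (b), applied to $-\alpha$, gives $j\in G$. Hence $x_j\in S$, contrary to (c).

\medskip\noindent\emph{Step 5: a matching.}
We construct a matching $\MM\subseteq I_+\times I_-$ with $|J|-|\MM|\le d$ such that the only $\beta\in E$ satisfying
\begin{equation}\label{eq:match}
\beta_a+\beta_b=0\ \text{ for }(a,b)\in\MM,\qquad\beta_i=0\ \text{ for unmatched }i\in J
\end{equation}
is $\beta=0$. If $\ell=0$, then $E=\{0\}$ and any maximum matching will do.

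If $\ell\ge1$, start with the pairs $(a_{t+1},b_t)$ for $1\le t<\ell$. Under \eqref{eq:match}, if the $t$th class vanishes at $\beta$, then so does the next. It remains to force $\beta_{a_1}=0$. By Step 4, and after exchanging the roles of the two sides if necessary, one of the following cases holds.
\begin{itemize}
\item We have $|I_-|<d$. Leave $a_1$ unmatched, and extend the chosen pairs to a maximum matching between $I_+\setminus\{a_1\}$ and $I_-$. Then $|J|-|\MM|=\max(|I_+|,|I_-|+1)\le d$.
\item We have $|I_+|=|I_-|=d$, and some $b_0\in I_-$ is null. Add the pair $(a_1,b_0)$, and extend to a perfect matching. Then $|J|-|\MM|=d$.
\end{itemize}
In both cases \eqref{eq:match} gives $\beta_{a_1}=0$, and so $\beta=0$.

\medskip\noindent\emph{Step 6: passing to the hyperplane.}
Form a new list from the points $x_i$, $i\in I_0$, and the points
\[
x_{ab}=\lambda_{ab}x_a+(1-\lambda_{ab})x_b,\qquad(a,b)\in\MM,
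\]
where $\lambda_{ab}\in(0,1)$ satisfies $\lambda_{ab}w_a+(1-\lambda_{ab})w_b=0$. The new list has $k'\ge k-d$ points, all with first coordinate $\theta$. Each old point is used in at most one new point, so the new core is contained in the old one.

A dependence $\alpha'$ of the new list expands to a dependence $\alpha$ of the old list: keep the entries in $I_0$, set
\[
\alpha_a=\lambda_{ab}\alpha'_{ab},\qquad\alpha_b=(1-\lambda_{ab})\alpha'_{ab},
\]
and put zero at the unmatched indices of $J$. Then $\|\alpha\|=\|\alpha'\|$, and $\beta(\alpha)$ satisfies \eqref{eq:match}.

We claim that $\|\beta(\alpha)\|\to0$, uniformly over such dependences with $\|\alpha'\|=1$. Otherwise, along a subsequence, we could choose them with $\|\beta(\alpha)\|$ bounded away from zero. The dependences $\alpha/\|\beta(\alpha)\|$ would be bounded. A further subsequence would give a unit vector of $E$ satisfying \eqref{eq:match}, contrary to Step 5.

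By \eqref{eq:far}, it follows that $\sum_{i\in G\cap J}|\alpha_i|\to0$ uniformly. Put $G'=G\cap I_0$. For all large $\nu$, condition (b) now gives
\[
\sum_{i\in G'}(\alpha_i')^+\ge\frac\gamma2\,\|\alpha'\|
\]
for every dependence $\alpha'$ of the new list. There is a nonzero such dependence, since $k'\ge d+1$ points lie in a hyperplane. Hence $G'\ne\emptyset$, and (a) forces $\theta=0$.

Deleting the first coordinate, we obtain an obstruction of size $k'$ for $\bZ^{d_Z-1}\times\bR^{d_R}$, with set $G'$ and constant $\gamma/2$. By induction,
\[
k\le d+k'\le d+s(d_Z-1,d_R)+1=s(d_Z,d_R)+1.\qedhere
\]
\end{proof}

\section{Proof of Proposition~\ref{prop:top}}\label{app:ladder}

Fix an alphabet $[H]$. For words $\sigma,\tau\in[H]^k$, we say that $\sigma$ \emph{falls below $\tau$ at $j$} if $\sigma_i=\tau_i$ for all $i<j$ and $\sigma_j<\tau_j$. A \emph{$k$-ladder} in $S$ consists of points $x_\sigma\in\bZ^d$, $\sigma\in[H]^k$, and affine functions $\phi_{\tau,j}$, $\tau\in[H]^k$, $j\in[k]$, such that:
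\begin{enumerate}
\item[(L1)] the map $\sigma\mapsto x_\sigma$ is strictly increasing for the lexicographic orders;
\item[(L2)] $\phi_{\tau,j}(x_\sigma)\ge0$ unless $\sigma$ falls below $\tau$ at $j$;
\item[(L3)] if $x\in S$ and $\phi_{\tau,j}(x)\ge0$ for all $j$, then $x$ is lexicographically at least $x_\tau$;
\item[(L4)] the first coordinate has a positive coefficient in every $\phi_{\tau,j}$.
\end{enumerate}

\begin{lemma}\label{lem:ladder}
For every $H$ there is an $s$-ladder in $S$.
\end{lemma}

\begin{proof}
There is a trivial $0$-ladder in $\bR^0$. Let $(y_{\sigma'},\phi'_{\tau',j})$ be a $k'$-ladder in $S'\subseteq\bR^{n-1}$. We construct a $(k'+1)$-ladder in $\bR\times S'$ and a $(k'+n)$-ladder in $\bZ\times S'$. Adding first the continuous and then the integer coordinates in this way gives the length \eqref{eq:s}.

\medskip\noindent\emph{The points.}
Put $\ell=1$ in the continuous case and $\ell=n$ in the integer case, and let $Z=H^\ell$. For $\sigma\in[H]^{\ell+k'}$, let $z(\sigma)\in[Z]$ be the lexicographic rank of its first $\ell$ letters, and let $\sigma'$ be the rest of the word.

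If $n\ge2$, choose integers $R_{n-1},\dots,R_1$, in this order, such that
\begin{equation}\label{eq:R}
R_j\ge2\max_{\sigma'}\|y_{\sigma'}\|_\infty,\qquad R_{n-1}\ge28Z,\qquad R_{j-1}\ge8R_j^Z\quad(2\le j<n).
\end{equation}
We will enlarge $R_1$ once more below. Define
\[
g(z)=\big(R_j^{\,Z+1-z}\big)_{j=1}^{n-1},\qquad x_\sigma=\big(z(\sigma),\ g(z(\sigma))+y_{\sigma'}\big).
\]
These points satisfy (L1). Fix $\tau$, put $\zeta=z(\tau)$, and write points of $\bR^n$ as $(z,u)$.

\medskip\noindent\emph{The first $\ell$ functions.}
In the continuous case take $\phi_{\tau,1}=z-\zeta$, which satisfies (L2) and (L4).

In the integer case, let $\zeta_j$ be the least rank of a word in $[H]^n$ beginning with $\tau_1,\dots,\tau_j$. Thus $\zeta_0=1$ and $\zeta_n=\zeta$. For $j\le n$, the word $\sigma$ falls below $\tau$ at $j$ exactly when $\zeta_{j-1}\le z(\sigma)<\zeta_j$. Define
\[
v_0=0,\qquad v_j=\frac{u_j}{g_j(\zeta_j)}\quad(1\le j<n),\qquad v_n=7(\zeta-z),
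\]
and
\[
\phi_{\tau,j}=2+\frac zZ+\frac{v_{j-1}}2-v_j\qquad(1\le j\le n).
\]
These functions satisfy (L4). At the point $x_\sigma$, with $z=z(\sigma)$, condition \eqref{eq:R} gives
\[
\tfrac12R_j^{\,\zeta_j-z}\le v_j\le\tfrac32R_j^{\,\zeta_j-z}\qquad(1\le j<n).
\]
If $z\ge\zeta_j$, then $v_j\le2$ and $v_{j-1}\ge0$. If $z<\zeta_{j-1}$, then $j\ge2$ and $v_{j-1}/2\ge R_{j-1}/4\ge v_j$. In both cases $\phi_{\tau,j}(x_\sigma)\ge0$, which proves (L2) for these functions.

\medskip\noindent\emph{The remaining functions.}
For $j\in[k']$, put
\[
\phi_{\tau,\ell+j}(z,u)=\phi'_{\tau',j}\big(u-g(\zeta)-(z-\zeta)\dot g(\zeta)\big),
\]
where $\dot g$ is the derivative of $g$. Let $a$ be the gradient of $\phi'_{\tau',j}$, so that $a_1>0$. The coefficient of $z$ is $-a^T\dot g(\zeta)$. It tends to $+\infty$ as $R_1\to\infty$ with the other $R_i$ fixed.

If $z(\sigma)=\zeta$, the value of this function at $x_\sigma$ is $\phi'_{\tau',j}(y_{\sigma'})$, and (L2) is inherited. If $t=z(\sigma)-\zeta\ne0$, the value is
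\[
\phi'_{\tau',j}(y_{\sigma'})+\sum_{i=1}^{n-1}a_iR_i^{\,Z+1-\zeta}\big(R_i^{-t}-1+t\ln R_i\big),
\]
which also tends to $+\infty$ with $R_1$. There are finitely many $\sigma$, $\tau$ and $j$, so (L2) and (L4) hold once $R_1$ is large enough.

\medskip\noindent\emph{Proof of (L3).}
Let a point $(z,u)$ of the new domain satisfy all the inequalities for $\tau$. If $z>\zeta$ there is nothing to prove, so let $z\le\zeta$. In the continuous case, $z=\zeta$ at once. In the integer case, $v_j\le3+v_{j-1}/2$ for all $j$, so $7(\zeta-z)=v_n\le6$. Since $z$ is an integer, again $z=\zeta$. The point $u-g(\zeta)$ lies in $S'$ and satisfies all the inequalities for $\tau'$. It is therefore lexicographically at least $y_{\tau'}$, as required.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:top}]
Take an $s$-ladder with $H=N+s$, and keep only the strictly decreasing words. Say that such a word $\sigma$ \emph{accepts} $t\in[H]$ if $t$ is one of its letters or $t<\sigma_s$. Define
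\[
K_t=\conv\{x_\sigma:\sigma\text{ accepts }t\}.
\]

Let $T\subseteq[H]$ have at least $s$ elements, and let $\tau$ list its $s$ largest elements in decreasing order. Then $\tau$ accepts every element of $T$, so $x_\tau\in\bigcap_{t\in T}K_t$. A decreasing word that falls below $\tau$ at $j$ has its first $j-1$ letters greater than $\tau_j$ and all its other letters smaller. It therefore does not accept $\tau_j$. By (L2), $\phi_{\tau,j}\ge0$ on $K_{\tau_j}$. By (L3), $x_\tau$ is the lexicographically least point of $S\cap\bigcap_{t\in T}K_t$.

There are finitely many such feasible sets, and each is a finite union of polytopes. For $c=(1,\eta,\dots,\eta^{d-1})$ with $\eta>0$ small enough, the lexicographically least point of each is thus the unique minimizer of $c^Tx$.

Finally, let $X$ be the intersection of the sets $K_t$ with $t\le k$ or $t>N+k$, and put $\FF_i=K_{i+k}$ for $i\in[N]$. The subproblem $I$ corresponds to
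\[
T=[k]\cup(I+k)\cup\{N+k+1,\dots,N+s\}.
\]
The $s$ largest elements of $T$ determine, and are determined by, $\Top_k(I)$. Distinct words give distinct points by (L1), which completes the proof.
\end{proof}

\end{document}
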